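# Continuous Submodular Function Minimization to Exponential Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous submodular functions are known as a non-convex class that can be minimized globally in polynomial time. The general guarantees, however, are polynomial in $1/\epsilon$, and hence exponential in the number of correct digits.

We show that this exponential cost can be avoided for a broad class of objectives. We call a function *analytically submodular* if the real parts of its mixed second derivatives stay non-positive in a complex neighborhood of the box. Nothing is assumed about convexity, the number of local minima, or the relative strength of the interactions. For such a function of $n$ variables, bounded by $M$, we give a deterministic algorithm that finds an $\epsilon$-minimizer in time **quasi-polynomial in $n$ and $\log(M/\epsilon)$**.

The result covers ferromagnetic models with arbitrary polynomial potentials, non-negative combinations of any fixed finite family of strictly submodular polynomials, and mean field inference in log-supermodular models with external fields of both signs. None of these problems is NP-hard at exponential precision unless NP has quasi-polynomial algorithms. In contrast, we prove that adding total variation terms or order constraints to a submodular quadratic makes the problem NP-hard.

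## 1 Introduction

A function $f$ on a box in $\mathbb R^n$ is *submodular* if
$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$$
for all $x,y$. For twice differentiable $f$, this says that $\partial_i\partial_jf\le0$ whenever $i\ne j$.

Bian, Buhmann and Krause (2020) put this class forward as an answer to the question of which non-convex objectives can be optimized with global guarantees. They develop the theory of maximization. For minimization they rely on Bach (2019), whose running time is polynomial in $1/\epsilon$. Convex functions and submodular set functions, by comparison, can be minimized in time polynomial in $\log(1/\epsilon)$. This leaves a basic question: *does continuous submodularity allow global minimization to exponential precision?*

**Precision Decides Between Distant Solutions.** Consider $(x_1-x_2)^2+2^{-L}p(x_1)$, where $p$ is any polynomial. The first term confines good solutions to a valley. The second term decides where in the valley the optimum lies, and an algorithm with inverse-polynomial accuracy cannot see it. In $n$ dimensions such valleys may be curved, and they may be nested over many scales. A coarse global solution followed by local search can therefore end in the wrong local minimum.

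**Submodularity in a Complex Neighborhood Suffices.** We assume that the inequalities $\operatorname{Re}\partial_i\partial_jf\le0$ persist near the box in $\mathbb C^n$. For real-analytic functions this means, after subdividing the box, that each mixed derivative is either identically zero or strictly negative. Our main result, Theorem 17, minimizes such a function in time
$$N^{O(\log(2n)\,\log N)},\qquad N\approx n+\log(M/\epsilon),$$
using only an evaluation oracle.

**Organization of the Paper.** Section 2 reviews related work, and Section 3 characterizes the function class. Section 4 establishes the structure of the minimization problem. Section 5 presents applications. Section 6 contains the hardness result and the algorithm, and Section 7 concludes. All omitted proofs are in the appendix.

## 2 Background and Related Work

**Notation.** A box $B=\prod_iB_i$ has center $b$ and half-widths $r_i>0$. Its concentric dilation by a factor $t$ is $tB$, and its polydisc is
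$$\mathbb D(B)=\{z\in\mathbb C^n:|z_i-b_i|\le r_i\ \ \forall i\}.$$
A function is holomorphic on a closed set if it is holomorphic in a neighborhood of that set. An $\epsilon$-*minimizer* is a feasible point whose value is within $\epsilon$ of the minimum. We write $u_+=\max(u,0)$ and $u_-=\min(u,0)$.

### 2.1 Minimization over Discrete Domains

We use two classical facts.

- **(F1)** If $\psi(x,c)$ is submodular on a sublattice of a product of lattices, and the minima are attained, then $c\mapsto\min_x\psi(x,c)$ is submodular (Topkis, 1978).
- **(F2)** If $G\ge G_0$ is submodular, then any point formed by meets and joins from $m$ points of value at most $G_0+\Delta$, counted with repetition, has value at most $G_0+m\Delta$. This is immediate from the definition.

In a product $T$ of finite chains, a *quadrant* is a set $\{c\in T:c_i\ge s,\ c_j\le t\}$, where $i=j$ is allowed. Deleting quadrants leaves a sublattice, which can be viewed as a ring family of sets. Submodular functions on such families can be minimized in oracle-polynomial time, querying only members of the family (Grötschel et al., 1988; Schrijver, 2000). Inexact values are enough.

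**Lemma 1 (Inexact evaluations).** *Let the chains have $k$ elements in total, and let $R\ne\emptyset$ be obtained from $T$ by deleting quadrants. Let $G$ be submodular on $R$ with $|G|\le M$. Given a deterministic routine that evaluates $G$ on $R$ within $\epsilon/(4k^2)$, an $\epsilon$-minimizer can be found with $\mathrm{poly}(k,\log(M/\epsilon))$ calls and operations.*

### 2.2 Minimization over Continuous Domains

Bach (2019) minimizes Lipschitz submodular functions by discretization and convex optimization. Bach (2018) extends this to order constraints. Axelrod et al. (2020) need $\tilde O(nL^6/\epsilon^6)$ evaluations, where $L$ is the Lipschitz constant. All these bounds are polynomial in $1/\epsilon$.

High precision is available under additional structure. A DR-submodular function is coordinate-wise concave (Bian et al., 2020), so its minimization reduces to a set function problem. Kim and Kojima (2003) solve submodular quadratics with non-positive linear terms by semidefinite programming. Burer et al. (2026) give a relaxation for arbitrary submodular quadratics that is tight for $n\le3$ and fails for $n=4$. They list the general complexity of the quadratic case as open.

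For ferromagnetic Ising models whose fields have a single sign, Koehler (2019) proves that mean field iteration and belief propagation reach their global optima. For arbitrary fields, the methods we know of are based on discretization. Weller and Jebara (2014) give such a method for the Bethe free energy.

### 2.3 Related Techniques

Several ingredients of our algorithm have precedents.

- Iwata et al. (2001) and Dadush et al. (2018) maintain a shrinking ring family. The description of sublattices by pairs of coordinates goes back to Topkis (1976).
- Our local subproblems are a variant of the Moreau envelope.
- Our elimination step is a Lyapunov–Schmidt reduction. We apply it to a large diagonally dominant block, as Kyng et al. (2016) do for linear systems.
- Geometric subdivision around complex singularities appears in Yomdin (2008).
- Barvinok (2016) derives algorithms from zero-free complex regions by truncating a Taylor series. That approach costs $n^{O(\log(n/\epsilon))}$, which is exponential in the number of digits.

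### 2.4 Our Contributions

**A high-precision algorithm.** We minimize every analytically submodular function in time quasi-polynomial in the dimension and the number of digits (Theorem 17). To our knowledge, this is the first such guarantee for a black-box class of submodular functions with no convexity or concavity assumption along the coordinates.

**The structure of near-optimal sets.** We show that a box spanned by near-optimal points is automatically balanced (Proposition 9). After logarithmically many rounds of subdivision, a constant fraction of the variables can be removed without leaving the class.

**Applications and a barrier.** We obtain high-precision algorithms for polynomial energies of arbitrary degree and for mean field inference (Corollary 19). We also show that submodularity alone is not enough (Proposition 15).

## 3 Characterizations of Analytically Submodular Functions

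**Definition 2 (Analytic submodularity).** A function $f$ is *analytically submodular* on a box $B$ with bound $M$ if it is real on $B$, extends holomorphically to $\mathbb D(2B)$, and satisfies there
$$|f|\le M,\qquad \operatorname{Re}\partial_i\partial_jf\le0\quad(i\ne j).$$
A submodular function on a box is *$k$-piecewise* analytically submodular if each side can be cut into at most $k$ intervals so that this holds on every resulting cell.

The class is closed under non-negative combinations and under adding separable functions that are real on $B$ and holomorphic on $\mathbb D(2B)$. Large weights affect only $\log M$. The main consequence of the definition is that each interaction varies slowly *relative to its own size*.

**Lemma 3 (Rigidity).** *Let $K$ be holomorphic on $\mathbb D(B)$, with $\operatorname{Re}K\ge0$ and $K(b)$ real. For $t<1$ and $z\in\mathbb D(tB)$,*
$$|K(z)-K(b)|\le\frac{2t}{1-t}\,K(b).$$
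*In one variable, the $j$-th Taylor coefficient of $K$ at $b$ has modulus at most $2K(b)/r^j$.*

**Proposition 4 (Real characterization).** *A real-analytic function on a closed box is $k$-piecewise analytically submodular for some $k$ if and only if each mixed second derivative is identically zero or strictly negative on the box.*

## 4 Properties of Analytically Submodular Minimization

Throughout this section, $N\ge n$ exceeds a sufficiently large absolute constant, and
$$\lambda=N^2,\qquad\delta=\lambda^{-6},\qquad1\le M/\epsilon\le2^{2N}.\tag{1}$$
The constants in $O(\cdot)$ and $\mathrm{poly}(N)$ are absolute.

### 4.1 Localization

Active box constraints destroy the analyticity of partial minima. We therefore first reduce to subproblems whose minimizers lie far from the boundary.

**Definition 5 (Interior problem).** Let $f$ be analytically submodular on $[-1,1]^n$ with bound $M$. An *interior problem* over $f$ is a pair $(g,C)$ such that:

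- $g$ is $f$ plus a separable convex quadratic;
- $C\subseteq[-1,1]^n$ is a box with half-widths at most $1/\lambda$, and $|g|\le M$ on $\mathbb D(C)$;
- every minimizer of $g$ on $C$ lies in $\lambda^{-5}C$.

The reduction can refine the domain around prescribed points. Given a box $B$, finite sets $Z_i\subset\mathbb Q$ and numbers $\sigma_i>0$, put
$$\rho_i(t)=\min\big\{\operatorname{dist}(t,\partial B_i),\ \max\{\sigma_i,\operatorname{dist}(t,Z_i)\}\big\},$$
where $\operatorname{dist}(t,\emptyset)=\infty$. For $c$ in the interior of $B$ and $\theta>0$, define
$$C_c=\prod_i\Big[c_i-\frac{\rho_i(c_i)}\lambda,\ c_i+\frac{\rho_i(c_i)}\lambda\Big],\qquad g_{c,\theta}(x)=g(x)+\theta\sum_i\frac{(x_i-c_i)^2}{\rho_i(c_i)^2}.$$

**Proposition 6 (Localization).** *Let $g$ be analytically submodular on $B$ with bound $M$. Suppose $|Z_i|\le9N^2$ and $\sigma_i\ge2^{-2N}r_i$. Then an $\epsilon$-minimizer of $g$ on $B$ can be computed in polynomial time from $\epsilon/\mathrm{poly}(N)$-minimizers of $\mathrm{poly}(N)$ adaptively chosen subproblems $(g_{c,\theta},C_c)$. Each subproblem has $\theta\le\mathrm{poly}(N)M$ and*
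$$\min_{C_c}g_{c,\theta}\le\min_Bg+\theta\delta^2.\tag{2}$$

By (2), each minimizer of a subproblem satisfies $|x_i-c_i|\le\delta\rho_i(c_i)$, so it lies in $\lambda^{-5}C_c$. In our uses of the proposition the subproblems are therefore interior problems, with $M$ increased by a factor $\mathrm{poly}(N)$.

### 4.2 Near-Optimal Points Span Balanced Boxes

Fix an interior problem $(g,C)$, and let $g^*=\min_Cg$ and $\Delta\ge\epsilon$.

**Definition 7 (Tight box).** A box $B\subseteq\lambda^{-5}C$ is *$\Delta$-tight* if it contains a minimizer of $g$ on $C$, as well as two points $y^-,y^+$ with
$$g(y^\pm)\le g^*+n\Delta,\qquad y^+_i-y^-_i\ge r_i\quad\forall i.$$

For such a box $r_i\le\lambda^{-6}$. Define
$$K_{ij}(z)=-\partial_i\partial_jg(z),\qquad\Phi_i=\sum_{j\ne i}K_{ij}(b)\,r_j,$$
$$h_i(s)=g(b+se_i)=\sum_ka_{ik}s^k,\qquad D_i=\max_{k\ge2}|a_{ik}|(\lambda r_i)^{k-2}.$$
Thus $\Phi_i$ measures how strongly the other coordinates act on coordinate $i$, while $D_i$ measures its own curvature. An index $k$ attaining the maximum is called *dominant*. Since $f$ is bounded on the unit polydisc around $b$, we have $|a_{ik}|\le M$ for $k\ge3$.

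**Lemma 8 (Comparison with one variable).** *Let $1\le t\le\lambda/4$, $z\in\mathbb D(tB)$ and $m\ge1$. Then*
$$|\partial_i^mg(z)-h_i^{(m)}(z_i-b_i)|\le(m-1)!\,3^m\,t\,\Phi_i,\tag{3}$$
$$|\partial_i^2g(z)-2a_{i2}|\le12tD_i/\lambda+9t\Phi_i.\tag{4}$$

Submodularity now enters a second time. Between $y^-$ and $y^+$, all other coordinates push $\partial_ig$ in the same direction. Both points are nearly stationary, so the curvature of coordinate $i$ must offset the total push.

**Proposition 9 (Balance).** *If $B$ is $\Delta$-tight, then for every $i$,*
$$r_i\Phi_i\le36(n\Delta+D_ir_i^2),\qquad r_i\max_B|\partial_ig|\le200(n\Delta+D_ir_i^2).$$

**Definition 10 (Types of coordinates).** In a $\Delta$-tight box, coordinate $i$ is

- *flat* if $D_ir_i^2\le2n\Delta$;
- *regular* if $D_ir_i^2\ge n\Delta$ and $|a_{i2}|\ge D_i/2$;
- *singular* if $D_ir_i^2\ge n\Delta$ and $|a_{i2}|<D_i$.

The three cases overlap, so a valid label can be assigned from approximate Taylor coefficients. Proposition 9 gives
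$$r_i\max_B|\partial_ig|\le600n\Delta\qquad\text{for flat }i,\tag{5}$$
$$\Phi_i\le72D_ir_i,\qquad\max_B|\partial_ig|\le400D_ir_i\qquad\text{for regular or singular }i.\tag{6}$$
By (5), flat coordinates can be discretized coarsely. The next two subsections treat the other types.

### 4.3 Regular Coordinates Can Be Eliminated

**Proposition 11 (Elimination).** *Suppose $B$ is $\Delta$-tight and at least $n/3$ coordinates are labeled regular. Then one can find a set $F$ of at least $n/6000$ coordinates, with complement $U$, and a holomorphic map $\zeta:\mathbb D(2B_U)\to\mathbb D(2000B_F)$ that is real on real points, such that*
$$\hat g(w)=g(\zeta(w),w)$$
*is analytically submodular on $B_U$ with bound $M$, and $\min_{B_U}\hat g=g^*$.*

*In coordinates scaled by the $r_i$, both $\zeta$ and $\hat g/M$ can be evaluated to $p$ bits using $\mathrm{poly}(N,p)$ evaluations of $g/M$ to $O(N+p)$ bits.*

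### 4.4 Singular Coordinates Improve Under Subdivision

**Definition 12 (Order).** The *order* $o_i(g,C)$ is the least $m\in\{2,\dots,2N\}$ such that either $\operatorname{Re}\partial_i^mg>0$ throughout $\mathbb D(C)$, or $m\ge3$ and $\operatorname{Re}\partial_i^mg<0$ throughout $\mathbb D(C)$. If no such $m$ exists, the order is $2N$.

The order cannot increase when $C$ shrinks or when a separable convex quadratic is added to $g$.

**Proposition 13 (Progress).** *Let $B$ be $\Delta$-tight and let $i$ be singular. Then $r_i\ge2^{-N}$ and $o_i(g,C)\ge3$. Moreover, one can compute data $Z_i,\sigma_i$ for Proposition 6 such that every resulting subproblem $(g',C')$ of $(g,B)$ satisfies at least one of the following:*

1. *the half-width of $C'$ in coordinate $i$ is at most $r_i^{3/2}$;*
2. *$o_i(g',C')-2\le\frac12\big(o_i(g,C)-2\big)$.*

Each alternative can occur only $O(\log N)$ times for a given coordinate. This keeps the recursion shallow.

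## 5 Exemplary Applications

We list three families of objectives on $[0,1]^n$. Coefficients are rational and written in binary, and degrees are written in unary. The $p_i$ are arbitrary univariate polynomials.

**(A) Strictly Submodular Energies.** Fix a finite set $\Gamma$ of polynomials whose mixed second derivatives are each identically zero or strictly negative on the unit cube. An instance is
$$f(x)=\sum_ip_i(x_i)+\sum_ew_e\gamma_e(x_e),\qquad w_e\ge0,\quad\gamma_e\in\Gamma,$$
where each $x_e$ is a tuple of distinct variables. The choice $\Gamma=\{-xy\}$ already includes submodular quadratic programs and the $\phi^4$ model with arbitrary fields on an arbitrary graph.

**(B) Polynomials with Attractive Interactions.** Here $f(x)=\sum_ip_i(x_i)-P(x)$, where $P$ has non-negative coefficients and any degree. This is profit maximization with complementary inputs and non-convex costs.

**(C) Mean Field Inference for Log-Supermodular Models.** Let $\Pr(S)\propto e^{-E(S)}$, where $E$ is a submodular set function. The best product approximation minimizes
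$$f(x)=E_{\rm mt}(x)+\sum_i\big[x_i\log x_i+(1-x_i)\log(1-x_i)\big],$$
where $E_{\rm mt}$ is the multilinear extension. We assume that $E_{\rm mt}$ has a polynomial-time closed form and that a bound on $|E|$ is given in binary. Bian et al. (2020, Section 6.2) give such forms for Gibbs fields, facility location and set cover. Their mean field problem has the opposite sign. Ours includes the ferromagnetic Ising model with arbitrary external fields.

**Proposition 14.** *In each family, one can pass to a box $[\tau,1-\tau]^n$ at a loss of at most $\epsilon/2$, so that $f$ is $k$-piecewise analytically submodular there with bound $M$. Both $k$ and $\log M$ are polynomial in the input length and $\log(1/\epsilon)$.*

## 6 Algorithms for High-Precision Minimization

We first show that some assumption beyond submodularity is needed.

**Proposition 15 (Hardness).** *With $\epsilon$ given in binary, it is NP-hard to approximate within $\epsilon$ the minimum over a box of*
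$$Q(x)+W\sum_j|x_j-x_0|,$$
*where $Q$ is a submodular quadratic and $W\ge0$. The same holds for $Q$ alone under additional constraints of the form $x_j\ge x_0$ or $x_j\le x_0$.*

### 6.1 The Algorithm

The algorithm consists of two mutually recursive procedures.

> **Algorithm 1:** `Minimize`$(f,B,\epsilon)$
>
> 1. If $n=0$, return the unique point. Otherwise rescale $B$ to $[-1,1]^n$.
> 2. Apply Proposition 6 with every $Z_i=\emptyset$, solving the subproblems by `Interior`.

> **Algorithm 2:** `Interior`$(g,C,\epsilon)$
>
> Set $B\leftarrow\lambda^{-5}C$ and $\Delta\leftarrow2M$. Repeat:
>
> 1. Label each coordinate flat, regular or singular.
> 2. If at least $n/3$ are regular, form $\hat g$ by Proposition 11. Compute $w\leftarrow$ `Minimize`$(\hat g,B_U,\epsilon/2)$, and return a rounding of $(\zeta(w),w)$ that loses at most $\epsilon/2$.
> 3. Otherwise, if at least $n/3$ are singular, return the result of Proposition 6 on $(g,B)$. Use the data of Proposition 13 for singular coordinates and $Z_i=\emptyset$ for the others. Solve the subproblems by `Interior`.
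> 4. Otherwise, apply Lemma 16. If $\Delta<2\epsilon$, return its approximate minimizer. If not, replace $B$ by the new box and halve $\Delta$.

**Lemma 16 (Tightening).** *Suppose $B$ is $\Delta$-tight and at least $n/3$ coordinates are labeled flat. Then one can find a $\Delta/16$-minimizer and a $\Delta/2$-tight sub-box of $B$. This takes $\mathrm{poly}(N)$ calls of* `Minimize`*, each in dimension at most $2n/3$ and with accuracy $\epsilon/\mathrm{poly}(N)$.*

### 6.2 Guarantees

The *evaluation oracle* takes a point $z\in\mathbb D(2B)$ with rational real and imaginary parts and an integer $p$. It returns $f(z)$ within $2^{-p}M$.

**Theorem 17 (Main theorem).** *Let $f$ be analytically submodular on a box $B\subset\mathbb R^n$ with bound $M$, and let $0<\epsilon\le M$. Let $N\ge2$ be an upper bound on $n+\log_2(M/\epsilon)$ and on the encoding length of $B,M,\epsilon$. Then an $\epsilon$-minimizer of $f$ on $B$ can be computed deterministically with*
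$$N^{O(\log(2n)\,\log N)}$$
*oracle calls and bit operations.*

*Proof.* Increase $N$ to a large constant if necessary, keep it fixed, and run `Minimize`. Assume for now that (1) holds in every call.

*Correctness.* The first box in `Interior` is $2M$-tight. Lemma 16 preserves tightness, and $\Delta\ge\epsilon$ throughout. A tight box contains a minimizer. Hence each return value is correct by Proposition 6, Proposition 11 or Lemma 16, provided that the recursive calls are correct.

*Branching.* The loop has $O(N)$ iterations, so each call makes $\mathrm{poly}(N)$ recursive calls.

*Depth.* Consider a chain of consecutive calls made in Step 3. Along it, the boxes are nested and the orders do not increase. Whenever coordinate $i$ is labeled singular at such a call, one alternative of Proposition 13 occurs.

- The first alternative multiplies $\log(1/r_i)$ by at least $3/2$. Singular coordinates have $2^{-N}\le r_i\le1/2$, so it occurs $O(\log N)$ times.
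- The second alternative at least halves the positive integer $o_i-2\le2N$, so it also occurs $O(\log N)$ times.

Each call in the chain has at least $n/3$ singular coordinates. The chain therefore has length $O(\log N)$.

Steps 2 and 4 multiply the dimension by at most $1-1/6000$. A branch thus contains $O(\log(2n))$ calls of `Minimize`, and its total depth is $O(\log(2n)\log N)$.

*Validity of (1).* Each level multiplies $M/\epsilon$ by $\mathrm{poly}(N)$. Up to the depth just found, we have
$$\log_2(M/\epsilon)\le N+O(\log^3N)\le2N.$$
So every branch ends before (1) can fail.

*Numerical cost.* Derivatives of bounded holomorphic functions are obtained from polynomially many values by the trapezoidal rule for Cauchy's integral. Oracles from Proposition 11 are nested at most $O(\log(2n))$ deep. Each nesting multiplies the working precision by a constant and the evaluation cost by $\mathrm{poly}(N)$. The bit lengths of the boxes and of the explicit quadratic terms grow by at most a factor $\mathrm{poly}(N)$ per level. All these costs are within the stated bound. ∎

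**Corollary 18 (Piecewise functions).** *If $f$ is $k$-piecewise analytically submodular, with the cells and their oracles given, then an $\epsilon$-minimizer can be found in time $\mathrm{poly}(k)\,N^{O(\log(2n)\log N)}$. Here $N$ also bounds $\log k$ and the encoding length of each cell.*

*Proof.* By (F1), the minimum of $f$ over a cell is a submodular function of the cell's index vector. Apply Lemma 1, and evaluate this function by Theorem 17. ∎

Combining this with Proposition 14 gives the following.

**Corollary 19 (Applications).** *Each of the problems* (A), (B) *and* (C) *can be solved within $\epsilon$ in time $2^{O(\log^3L)}$, where $L$ is the input length plus $\log(1/\epsilon)$.*

**Remark.** The factor $\mathrm{poly}(k)$ in Corollary 18 cannot be replaced by a quasi-polynomial in $\log k$, unless NP has quasi-polynomial algorithms. To see this, replace $|u|$ in Proposition 15 by $\sqrt{u^2+\varrho^2}$, with $\varrho$ exponentially small. Its second derivative $\varrho^2(u^2+\varrho^2)^{-3/2}$ has positive real part for $|\operatorname{Im}u|\le\varrho/4$. The smoothed instance is still hard, and it is $O(1/\varrho)$-piecewise analytically submodular on a uniform grid.

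## 7 Conclusion

We have shown that continuous submodular functions can be minimized to exponential precision in quasi-polynomial time whenever submodularity persists in a complex neighborhood. No convexity is needed, and the interaction strengths may span exponentially many orders of magnitude.

The guarantee concerns the objective value rather than the distance to a minimizer, and the constants make the algorithm unsuitable for practice. We do not know whether the running time can be made polynomial, even for the ferromagnetic mean field problem. Our results also leave out analytic functions whose mixed derivatives vanish inside the box without vanishing identically.

# Appendix

## A Proofs for the Background and the Characterizations

### A.1 Proof of Lemma 1

Identify $c$ with the set $S$ of all chain elements that lie at or below its coordinates. Let $\tilde G$ be the output of the routine, and put $\eta=\epsilon/(4k^2)$. For incomparable sets $S,S'$,
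$$|S\cup S'|^2+|S\cap S'|^2-|S|^2-|S'|^2=2|S\setminus S'|\,|S'\setminus S|\ge2.$$
Hence $\tilde G(S)-2\eta|S|^2$ is exactly submodular on $R$. Its minimizer is within $2\eta+2\eta k^2\le\epsilon$ of optimal for $G$. ∎

### A.2 Proof of Lemma 3

The coefficient bound is Carathéodory's inequality for functions with non-negative real part. For the first claim, apply it on the unit disc to $s\mapsto K(b+s(z-b)/t)$, and sum the series at $s=t$. ∎

### A.3 Proof of Proposition 4

By compactness, the function extends holomorphically to a complex neighborhood of the box on which every strictly negative mixed derivative keeps a negative real part. Sufficiently small cells then satisfy Definition 2.

Conversely, suppose that a mixed derivative vanishes at a real point of a cell. Its real part is non-positive in a complex neighborhood of that point. By the open mapping theorem it vanishes on this neighborhood, and hence everywhere. ∎

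## B Proofs for the Properties of the Minimization Problem

### B.1 Proof of Proposition 6

Write $g^*=\min_Bg$. For $\Delta>0$, put
$$\theta=2n^2\Delta/\delta^2,\qquad G_\Delta(c)=\min_{C_c}g_{c,\theta}.$$
Since $C_c\subseteq B$, we have $g^*\le G_{\Delta/2}\le G_\Delta$.

**Submodularity of $G_\Delta$.** Each $\rho=\rho_i$ is 1-Lipschitz, so both functions $c\pm\rho(c)/\lambda$ are increasing. The region $|x-c|\le\rho(c)/\lambda$ therefore contains the rectangle spanned by any two incomparable points in it. In this region, almost everywhere,
$$\partial_c\partial_x\frac{(x-c)^2}{\rho(c)^2}=-\frac2{\rho^2}-\frac{4(x-c)\rho'}{\rho^3}\le0.$$
Thus $g_{c,\theta}(x)$ is jointly submodular on the sublattice $\{(x,c):x\in C_c\}$, and (F1) applies.

**The grid.** Let $\tau=\epsilon/(16nM)$ and $\beta=\delta/(4n^2)$. Remove an interval of length $\tau r_i$ from each end of $B_i$. Build a grid $T_i$ on the remainder, starting at its left end and stepping from $t$ by an amount between $\beta\rho_i(t)/2$ and $\beta\rho_i(t)$.

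On this range, $\rho_i(t)\ge\operatorname{dist}(t,Z_i\cup\partial B_i)$ and $\rho_i(t)\ge\min(\tau r_i,\sigma_i)$. It follows that $|T_i|=O((|Z_i|+1)N/\beta)=\mathrm{poly}(N)$. Let $T=\prod_iT_i$.

Cauchy's estimate gives $r_i|\partial_ig|\le M$ on $B$. Moving a minimizer into the shortened box therefore costs at most $\epsilon/16$. Rounding the resulting point $x$ down gives $c^*\in T$ with $|x_i-c^*_i|\le\beta\rho_i(c^*_i)$. For every $\Delta\ge\epsilon/2$ we obtain
$$G_\Delta(c^*)\le g^*+\epsilon/16+n\theta\beta^2\le g^*+\Delta/4.\tag{7}$$

**Scaling.** We run phases $\Delta=2M,M,M/2,\dots$, ending with the first $\Delta\le\epsilon$. We maintain a set $R$, obtained from $T$ by deleting quadrants, such that
$$c^*\in R,\qquad G_\Delta\le g^*+2n^2\Delta\ \text{ on }R.\tag{8}$$
Initially $R=T$ satisfies this. We evaluate $G_\Delta$ only on $R$, so (8) gives (2).

In a phase, use Lemma 1 to compute a number $\mu\in[\min_RG_\Delta,\ \min_RG_\Delta+\Delta/4]$, together with a point $x\in B$ such that $g(x)\le\mu$. By (7), $g^*\le\mu\le g^*+\Delta/2$. In the last phase, return $x$.

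In any other phase, compute the analogous estimate $\mu_Q$ over $R\cap Q$ for every quadrant $Q$ that meets $R$. Then delete all quadrants with $\mu_Q>\mu+\Delta/2$. By (7), $c^*$ survives.

Let $c$ be any surviving point. For all $i,j$, the quadrant with thresholds $c_i,c_j$ was not deleted. So there is a point $w^{ij}$ with
$$w^{ij}_i\ge c_i,\qquad w^{ij}_j\le c_j,\qquad G_\Delta(w^{ij})\le g^*+\Delta.$$
Then $c=\bigvee_i\bigwedge_jw^{ij}$, and (F2) gives $G_{\Delta/2}(c)\le G_\Delta(c)\le g^*+n^2\Delta$. This is (8) for the next phase.

There are $O(N)$ phases and $\mathrm{poly}(N)$ quadrants, which proves the bounds. ∎

### B.2 Proof of Lemma 8

Apply Lemma 3 to the unit polydisc around $b$. It gives $|K_{ij}(z)|\le3K_{ij}(b)$ whenever $\|z-b\|_\infty\le1/2$. Integrating in the coordinates other than $i$, we get
$$|\partial_ig(z)-h_i'(z_i-b_i)|\le3t\Phi_i$$
whenever $|z_i-b_i|\le1/2$ and $|z_j-b_j|\le tr_j$ for $j\ne i$. Cauchy's estimate in $z_i$, with radius $1/3$, yields (3).

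For $|s|\le tr_i$ and $u=t/\lambda\le1/4$,
$$|h_i''(s)-2a_{i2}|\le D_i\sum_{k\ge3}k(k-1)u^{k-2}\le12uD_i.$$
Together with (3) for $m=2$, this gives (4). ∎

### B.3 Proof of Proposition 9

We drop the subscript $i$ from $r,D,\Phi$. By (4), $|\partial_i^2g|\le H:=3D+18\Phi$ on $2B$. By Lemma 3, $K_{ij}(b)/2\le K_{ij}\le2K_{ij}(b)$ on $B$.

For $y\in\{y^-,y^+\}$, both points $y\pm re_i$ lie in $2B\subseteq C$. Their values are therefore at least $g(y)-n\Delta$, and Taylor's theorem gives
$$r|\partial_ig(y)|\le n\Delta+r^2H/2.\tag{9}$$
Integrating along the segment from $y^-$ to $y^+$ gives
$$\partial_ig(y^-)-\partial_ig(y^+)\ge\Phi/2-2rH.$$
Combining the two, $\Phi/2\le2n\Delta/r+9rD+54r\Phi$. Since $54r\le1/4$, we obtain
$$r\Phi\le8n\Delta+36Dr^2.$$
Finally, integrate from $y^-$ to any $x\in B$ and use (9):
$$r|\partial_ig(x)|\le n\Delta+\tfrac52r^2H+4r\Phi\le n\Delta+\tfrac{15}2Dr^2+5r\Phi\le200(n\Delta+Dr^2).\qquad∎$$

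### B.4 Proof of Proposition 11

For regular $i$, put $d_i=2a_{i2}$, so that $|d_i|\ge D_i$. By (4), (6) and Lemma 3, there is $\eta=O(1/\lambda)$ such that, on $\mathbb D(2000B)$,
$$|\partial_i^2g-d_i|\le\eta|d_i|\quad(i\text{ regular}),\qquad|K_{jl}-K_{jl}(b)|\le\eta K_{jl}(b)\quad(j\ne l).\tag{10}$$
The box $B$ contains a minimizer that is interior to $C$, and $\partial_i^2g\ge0$ there. Hence $d_i>0$.

**Choice of $F$.** For regular $i$ and $j\ne i$, let $\pi_{ij}=K_{ij}(b)r_j/(d_ir_i)$. By (6), each row sum is at most 72. Compute non-negative approximations of these numbers within $1/(100n)$.

Color the $m$ regular coordinates one at a time with 1000 colors. Give each coordinate $i$ the color that minimizes the sum of $\pi_{ij}+\pi_{ji}$ over earlier coordinates $j$ of that color. The total weight within color classes is at most $73m/1000$. At least half of the coordinates thus have approximate row sum at most $0.146$ within their own class.

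Let $F$ consist of these coordinates in the best color. Then $|F|\ge m/2000\ge n/6000$ and
$$\sum_{j\in F\setminus\{i\}}\pi_{ij}\le1/4\qquad(i\in F).\tag{11}$$

**The map $\zeta$.** Use the norm $\max_{i\in F}|v_i|/r_i$. Let $H(z)=\nabla^2_{FF}g(z)$ and $P(z)=I-\operatorname{diag}(d)^{-1}H(z)$. By (10) and (11), on $\mathbb D(2000B)$,
$$\|P(z)-P(b)\|\le2\eta,\qquad\|P(z)\|\le1/2.$$
For $w\in\mathbb D(3B_U)$, the map
$$v\mapsto v-\operatorname{diag}(d)^{-1}\nabla_Fg(v,w)$$
is therefore $1/2$-Lipschitz on $\mathbb D(2000B_F)$. It moves $b_F$ by at most 832, because
$$|\partial_ig(b_F,w)|\le400D_ir_i+6\Phi_i\le832d_ir_i.$$
So it maps that polydisc into itself. Its fixed point $\zeta(w)$ is the uniform limit of the iterates of $b_F$. Hence $\zeta$ is holomorphic, and it is real for real $w$.

The iteration converges geometrically, and $d_ir_i^2\ge\epsilon\ge2^{-2N}M$. This gives the stated evaluation cost. Since $2000B\subseteq C$, we also have $|\hat g|\le M$.

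**The minimum is preserved.** For $w\in B_U$, the matrix $H$ is symmetric on $2000B_F\times\{w\}$. It has positive diagonal and is strictly diagonally dominant after scaling by the $r_i$, so it is positive definite. Thus $\zeta(w)$ minimizes $g(\cdot,w)$ on $2000B_F$. Since $B$ contains a minimizer and $2000B\subseteq C$, we get $\min_{B_U}\hat g=g^*$.

**The class is preserved.** Implicit differentiation gives, for distinct $j,l\in U$,
$$-\partial_j\partial_l\hat g=K_{jl}+\sum_{u,v\in F}K_{ju}\,(H^{-1})_{uv}\,K_{vl},\tag{12}$$
where the right side is evaluated at $z=(\zeta(w),w)$. For $S\subseteq F$, let
$$G^S=(H_{SS})^{-1}=(I-P_{SS})^{-1}\operatorname{diag}(d_S)^{-1}.$$
The matrix $P(b)$ is non-negative, so the diagonal entries of $(I-P_{SS}(b))^{-1}$ are real and at least 1. Replacing $b$ by $z$ changes this inverse by at most $8\eta$ in norm. Hence $|\arg G^S_{uu}|=O(\eta)$.

For $u\ne v$, block inversion gives
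$$G^S_{uv}=G^S_{uu}\sum_{s\in S\setminus\{u\}}K_{us}\,G^{S\setminus\{u\}}_{sv}.$$
By (10), each nonzero $K_{us}$ has argument $O(\eta)$, and a sector of opening less than $\pi$ is closed under addition. Induction on $|S|$ shows that every nonzero entry of $G^S$ has argument $O(|S|\eta)$ in absolute value.

Since $n\eta=O(1/N)$, every term in (12) has non-negative real part. ∎

### B.5 Proof of Proposition 13

We drop the subscript $i$ from $r,D,\Phi,h,a,\sigma$. Let $k$ be a dominant index. Since the coordinate is singular, $k\ge3$ and
$$\epsilon\le Dr^2=|a_k|\lambda^{k-2}r^k.\tag{13}$$
As $|a_k|\le M$, this implies $(\lambda r)^k\ge2^{-2N}$. Hence $k\le2N$ and $r\ge2^{-2N/3}/\lambda\ge2^{-N}$.

**The dominant index is at most the order.** Let $o=o_i(g,C)$. If $o=2N$, then $k\le o$ is already known. Otherwise $\operatorname{Re}h^{(o)}$ has a constant strict sign on the disc $|s|\le\lambda^5r/2$, because $B\subseteq\lambda^{-5}C$. So $a_o\ne0$, and Lemma 3 gives
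$$|a_j|\le2|a_o|(\lambda^5r/2)^{-(j-o)}\qquad(j>o).$$
No index $j>o$ can be dominant. Thus $3\le k\le o$.

**The data.** Compute a rational polynomial $p$ of degree at most $3N$ with $|p-h|\le\epsilon$ on $|s|\le1/2$. An approximate Taylor polynomial suffices. By Cauchy's estimate,
$$|(p-h)^{(j)}(s)|/j!\le3^j\epsilon\qquad(|s|\le r).\tag{14}$$
Choose a rational $\sigma\in[r^{3/2}/2,\ r^{3/2}]$. For each complex root $\xi$ of each nonconstant derivative of $p$, put into $Z_i$ an approximation of $b_i+\operatorname{Re}\xi$ within $\sigma/2$. This takes polynomial time (Pan, 2002), and the data meet the hypotheses of Proposition 6.

Consider a subproblem $(g_{c,\theta},C_c)$, and write $\rho=\rho_i(c_i)$ and $s_0=c_i-b_i$. If $\rho\le\sigma$, the first alternative holds. Assume therefore that $\rho>\sigma$. Then $\operatorname{dist}(c_i,Z_i)\ge\rho$, so all the roots above are at distance at least $\rho/2$ from $s_0$.

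Set $m=\lfloor k/2\rfloor+1$. Then
$$2\le m\le k-1,\qquad k-m\le(k-1)/2,\qquad m-2\le(o-2)/2.$$
It suffices to show that the new order is at most $m$.

**A lower bound on the $m$-th derivative.** Since $k$ is dominant,
$$|h^{(k)}(s_0)/k!-a_k|\le|a_k|\big((1-1/\lambda)^{-k-1}-1\big)\le|a_k|/4.$$
By (13), $3^k\epsilon\le|a_k|/4$. So (14) gives $|p^{(k)}(s_0)|/k!\ge|a_k|/2$.

Let $q=p^{(m)}/m!$. Its Taylor coefficient of order $k-m$ at $s_0$ has modulus at least $|a_k|/2$. On the other hand,
$$q(s_0+s)=q(s_0)\prod_\xi\Big(1+\frac s{s_0-\xi}\Big),\tag{15}$$
with at most $3N$ factors. So the same coefficient has modulus at most $|q(s_0)|(6N/\rho)^{k-m}$. Therefore
$$|q(s_0)|\ge\frac{|a_k|}2\Big(\frac{r^{3/2}}{12N}\Big)^{(k-1)/2}\ge\frac{|a_k|}2(3\lambda r)^{k-1}.\tag{16}$$
The last step uses $\sqrt r\le\lambda^{-3}$ and $\lambda\ge108N$.

**The other coordinates do not disturb this bound.** Let $z\in\mathbb D(C_c)\subseteq\mathbb D(B)$. By (3), (6), (13), (14) and (16),
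$$\Big|\frac{\partial_i^mg(z)}{m!}-q(z_i-b_i)\Big|\le3^m(\Phi+\epsilon)\le\frac{73}\lambda|a_k|(3\lambda r)^{k-1}\le\frac{|q(s_0)|}4.$$
By (15),
$$|q(z_i-b_i)/q(s_0)-1|\le(1+2/\lambda)^{3N}-1\le1/4.$$
With the nonzero real number $A=m!\,q(s_0)$, we conclude that
$$|\partial_i^mg-A|\le|A|/2\quad\text{on }\mathbb D(C_c).\tag{17}$$
If $m\ge3$, or if $m=2$ and $A>0$, then $o_i(g_{c,\theta},C_c)\le m$ follows at once.

**The case $m=2$ and $A<0$.** Let $x$ minimize $g_{c,\theta}$ on $C_c$. By (2), $g(x)\le\min_Bg+\theta\delta^2$, and both points $x\pm\frac\rho{2\lambda}e_i$ lie in $C_c$.

The second difference of $g$ at these three points is at least $-2\theta\delta^2$. By (17), it is at most $-\frac{|A|}2\big(\frac\rho{2\lambda}\big)^2$. Thus $|A|\le16\lambda^2\delta^2\theta/\rho^2$, and so $|\partial_i^2g|<2\theta/\rho^2$ on $\mathbb D(C_c)$.

It follows that $\partial_i^2g_{c,\theta}=\partial_i^2g+2\theta/\rho^2$ has positive real part there. The new order is 2. ∎

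## C Proofs for the Applications

### Proof of Proposition 14

For (A), Proposition 4 gives a mesh that works for all members of $\Gamma$. Non-negative weights and separable terms preserve the property. Hence $\tau=0$ and a constant $k$ suffice.

For (B) and (C), each $-\partial_i\partial_jf$ is a non-negative combination of products of at most $d$ factors of the form $x_l$ or $1-x_l$. In (B), take $d=\max(1,\deg P)$. In (C), take $d=n$; the coefficients are
$$E(S\cup\{i\})+E(S\cup\{j\})-E(S)-E(S\cup\{i,j\})\ge0.$$

The polynomial part of $f$ has Lipschitz constant at most exponential in a polynomial of the input length. Each entropy term changes by at most $2\sqrt\tau$ when its argument is clipped to $[\tau,1-\tau]$. So clipping costs at most $\epsilon/2$ for some $\tau$ with $\log(1/\tau)$ polynomially bounded.

Cut $[\tau,1-\tau]$ into $O(d\log(1/\tau))$ intervals, each with center $b$ and half-width at most $\min(b,1-b)/(4d)$. On the doubled polydisc of a cell, each factor $z_l$ or $1-z_l$ is within relative distance $1/(2d)$ of its positive central value. Its argument is therefore at most $\pi/(4d)$ in absolute value, and a product of at most $d$ factors has positive real part.

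The logarithms in (C) are holomorphic on these polydiscs, and the entropy terms are $O(1)$ there. In all three families the coordinates have modulus at most 2, so $\log M$ is polynomially bounded. ∎

## D Proofs for the Algorithms

### D.1 Proof of Lemma 16

We first approximate the minimum of $g$ over any sub-box $B'\subseteq B$. By (5), restricting each flat coordinate to a uniform grid of $O(n^2)$ points loses at most $\Delta/32$. By (F1), minimizing over the other coordinates gives a submodular function on this grid.

Each value of that function is the minimum of a restriction of $g$ to at most $2n/3$ variables. The restriction is analytically submodular with bound $M$, because $\mathbb D(2B')\subseteq\mathbb D(C)$. Lemma 1 and `Minimize` thus produce a number
$$\mu(B')\in\big[\min_{B'}g,\ \min_{B'}g+\Delta/16\big]$$
and a point of $B'$ with at most that value. Let $\mu=\mu(B)$. The corresponding point is the required approximate minimizer.

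Now consider the $2n$ slabs obtained by restricting one coordinate to the lowest or highest quarter of its interval. If a slab $B'$ has $\mu(B')>\mu+\Delta/8$, it contains no minimizer. Cut it off, and repeat with the smaller box.

No cut occurs in coordinate $i$ once $g$ varies by at most $\Delta/16$ along that coordinate. By (5) for flat coordinates, and by $r_i|\partial_ig|\le M$ in general, there are $O(N)$ cuts per coordinate.

When the process stops, every slab contains a point of value at most $g^*+\Delta/2$. Let $y^-$ be the meet of the $n$ points from the low slabs, and let $y^+$ be the join of the $n$ points from the high slabs. By (F2), $g(y^\pm)\le g^*+n\Delta/2$. In each coordinate the two points differ by at least the new half-width. The new box is therefore $\Delta/2$-tight. ∎

### D.2 Proof of Proposition 15

We reduce from 3SAT with $m$ variables. The first step uses the standard folding map (see, e.g., Telgarsky, 2016).

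**A function of one variable.** For $t\in[-1,1]$, put $u_1=t$ and $u_{k+1}=2|u_k|-1$. Represent the literals of variable $k$ by $\pm u_k$, and define
$$V(t)=\sum_{\text{clauses}}\Big(2^{-m}-\sum_{\text{literals}}(\pm u_k)_+\Big)_+.$$
If the formula is unsatisfiable, then $V\ge2^{-m}$ everywhere.

Conversely, start from $u_{m+1}=0$ and set $u_k=\pm(1+u_{k+1})/2$. This realizes any sign pattern with all $|u_k|\ge2^{-m}$. So $\min V=0$ if the formula is satisfiable.

Write the computation of $V$ as polynomially many gates $(p_k,q_k)=((a_k)_+,(a_k)_-)$. Each $a_k$ is affine in $t$ and the earlier outputs. Let $w$ collect all outputs, let $w(t)$ be their correct values, and write $V(t)=\ell(w(t))$ with $\ell$ linear.

**Positive coefficients.** Let $A$ exceed every absolute coefficient of the $a_k$ by at least 1. Define affine forms
$$s_1=0,\qquad s_{k+1}=p_k+q_k-a_k+As_k.$$
Each $s_k$ vanishes at $w(t)$, and it has coefficient at least 1 on every output of an earlier gate. Replace $a_k$ by $a_k+As_k$. The computation is unchanged, and now all earlier outputs have coefficient at least 1.

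**A quadratic penalty.** Impose $p_k\ge0\ge q_k$, and set
$$P_k=(p_k-a_k)^2+(q_k-a_k)^2-a_k^2-p_kq_k.$$
Checking both signs of $a_k$ shows that
$$P_k\ge(p_k-(a_k)_+)^2+(q_k-(a_k)_-)^2,$$
and that $P_k=0$ at the correct outputs.

Let $P=\sum_k\eta^kP_k$, where $\eta>0$ is sufficiently small and has polynomial bit length. Let $H$ be the Hessian of $P$ in $w$.

- Each off-diagonal entry of $H$ is negative. Its leading term comes from the later of the two gates involved, and subsequent gates contribute only higher powers of $\eta$.
- The matrix $H$ is positive definite. After the variables of gate $k$ are scaled by $\eta^{-k/2}$, it is within $\sqrt\eta\,2^{\mathrm{poly}}$ of the block diagonal matrix with blocks $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$.

A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse. Hence $v=H^{-1}\mathbf 1$ is positive.

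Propagating errors through the gates gives $|\ell(w)-V(t)|\le J\sqrt P$ on the feasible set, for a computable $J$ of polynomial bit length. Put
$$\gamma=2^{1-m}/J^2,\qquad Q=P+\gamma\ell.$$
In the satisfiable case, $\min Q\le0$. In the unsatisfiable case,
$$Q\ge P-\gamma J\sqrt P+\gamma2^{-m}\ge\gamma2^{-m-1}.$$

**Submodular coordinates.** Substitute $t=x_0$ and $w_j=\Lambda v_j(x_j-x_0)$. The mixed derivatives among the $x_j$ with $j\ne0$ remain negative. Since $Hv=\mathbf 1$,
$$\partial_{x_0}\partial_{x_j}Q=\Lambda v_j\big(\partial_t\partial_{w_j}P-\Lambda\big),$$
which is negative for large $\Lambda$ of polynomial bit length. So $Q$ is submodular.

Take the box $x_0\in[-1,1]$, $x_j\in[-2,2]$. For large $\Lambda$ it contains all correct outputs. The sign constraints become $x_j\ge x_0$ or $x_j\le x_0$. This proves the statement about order constraints.

Finally, replace each order constraint by $2W$ times its violation, where $2W$ bounds every $|\partial_jQ|$ on the box. Moving a violating $x_j$ to $x_0$ never increases the penalized objective, so the minimum is unchanged. Twice the violation equals $|x_j-x_0|$ plus a linear term, which we absorb into $Q$. ∎
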